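# The Price of Competition in Decentralized Online Learning for Strongly Monotone Games under General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the worst-case dynamic regret of tracking the variational generalized Nash equilibrium (GNE) of a time-varying $N$-player game over a network in non-Euclidean geometry. The pseudo-gradients are $\mu$-strongly monotone and $M$-bounded with respect to a norm on the joint action space, which need only dominate each player's component. No Lipschitz constant is imposed on them. The coupled constraints have bounded gradients and multipliers, and each player sees its cost gradient only at its own estimate of the joint action. Let $\kappa=M/\mu$, let $d$ be the network diameter and $T$ the known horizon, and let $\Phi\ge\kappa/T$ be a known bound on the sum of the players' equilibrium path lengths. Let $\chi$ be the number of teams inside each of which the game has a potential, so that $\chi=1$ gives potential games and $\chi=N$ is no restriction. In the worst case over norms, dimensions and graphs, the minimax regret is

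$$M\min\{\kappa T,\ \Phi T,\ (d\chi\kappa^3\Phi T^3)^{1/4}\}$$

up to a factor $\mathcal O(\log^4(2NT))$. The last term is attained by decentralized mirror descent, with a mirror map built from the costs of a reference game. The lower bound covers all randomized algorithms with unlimited messages. It rests on high-dimensional games in which opponents supply one another's curvature through pairwise zero-sum terms.

**Index Terms:** Decentralized online learning, generalized Nash equilibrium, mirror descent, minimax regret.

## I. Introduction

Noncooperative games with shared constraints describe agents who compete for limited resources, and the GNE is their standard solution concept [1]. In a large network no player observes all decisions, so an equilibrium has to be found from local gradients and messages between neighbors [2].

When the environment changes, the equilibrium has to be tracked. Lu, Li and Wang [3] treated time-varying costs. Meng, Li, Hong, Chen and Wang [4] also allowed time-varying coupled constraints, and replaced projection by mirror descent to make the method more widely applicable. They stated the regret bound $\mathcal O(T^{7/8}+T^{5/6}\sqrt{\Phi_T^*})$, where $\Phi_T^*$ is the path length of the equilibria, and asked for better bounds. Bandit feedback was considered in [5]. Tracking without coupled constraints was studied in [6]–[8], with fast rates for Euclidean norms.

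The main attraction of mirror descent is that it can give dimension-free guarantees in a norm suited to the problem. However, the assumptions on the game in [4] are Euclidean. Moreover, a mirror map is taken as given, with a divergence that is Lipschitz in its first argument and convex in its second. Non-Euclidean analyses such as [6], [9] also start from a given map, and so does recent work that relaxes the conditions on it in distributed optimization [10]. For a single learner, Srebro, Sridharan and Tewari [11], building on Pisier [12], showed that some mirror map is nearly optimal. These results do not say how good a map the geometry of a strongly monotone game must admit, or how the answer depends on the number of competitors. A different effect of game structure, a gap between min-max problems and variational inequalities in Euclidean space, was found in [13].

In this paper, these questions are answered in the feedback model of [4]. Competition is measured by the number $\chi$ of teams inside which the game has a potential. There are two main contributions.

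1) Any one strongly monotone game with bounded gradients provides a mirror map for its geometry, with constant $\chi\kappa$. With this map, a known horizon and path budget, and bounded multipliers, Algorithm 1 has regret $\mathcal O(M(d\chi\kappa^3\Phi T^3)^{1/4})$ and constraint violation $\mathcal O(M(md\chi\kappa\Phi T)^{1/2})$ for $m$ coupled constraints (Theorem 1). The bounds do not depend on the dimension. They need neither Lipschitz gradients nor convexity of the divergence in its second argument.

2) Together with two trivial bounds, this regret is optimal in $T,\Phi,\kappa,M,d$ and $\chi$ simultaneously, up to logarithms and in the worst case over geometries and graphs (Theorem 2 and Corollary 1). Thus competition among $N$ players can cost as much as making the equilibrium of a potential game move $N$ times faster, even on a complete graph.

The upper bound combines Lemma 1 with standard tools: dynamic mirror descent [15], exact penalties [16] and interleaving against delays [17]. The lower bound is the main result. It uses the familiar devices of hiding information behind a maximum [18], restarting in epochs [19] and placing data at distant nodes [20]. Its core is the game of Lemmas 3–5, which is assembled from dilated entropies [21] and pairwise zero-sum interactions [22]. This game is strongly monotone in a norm for which every mirror map is poor.

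Section II gives the preliminaries and the problem. Section III contains the algorithm and both bounds. Section IV illustrates the mechanism of the lower bound, and Section V concludes.

*Notations.* Let $[m]=\{1,\dots,m\}$, and let $[\cdot]_+$ be the componentwise positive part. The joint space $\mathbb R^n=\prod_i\mathbb R^{n_i}$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The norm of a block $u_i$, or of a group of blocks, is computed after setting the other blocks to zero. Let $\|u\|_\Sigma=\sum_i\|u_i\|$. The first two derivatives of $t\mapsto f(x+tu)$ at $0$ are written $f'(x)[u]$ and $f''(x)[u]$. The symbols $c_0,c_1,c_2$ denote positive universal constants.

## II. Preliminaries

### A. Graph Theory

The players are the vertices of an undirected graph $\mathcal G$ on $[N]$, where $N\ge2$. A message crosses one edge per round.

**Assumption 1.** $\mathcal G$ is connected and has diameter at most $d$.

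### B. Bregman Divergence

Player $i$ has a nonempty compact convex action set $\Omega_i\subset\mathbb R^{n_i}$, and $\Omega=\prod_i\Omega_i$. For a continuously differentiable $\phi$, let $D_\phi(x,z)=\phi(x)-\phi(z)-\langle\nabla\phi(z),x-z\rangle$. Call $\phi$ a *mirror map with constant $K$* if, for all $x,z\in\Omega$ and $u\in\mathbb R^n$,

$$D_\phi(x,z)\ge\tfrac12\|x-z\|^2,\qquad |\langle\nabla\phi(x),u\rangle|\le K\|u\|_\Sigma.\tag{1}$$

Such a map satisfies

$$|D_\phi(x,z)-D_\phi(x',z)|\le2K\|x-x'\|_\Sigma.\tag{2}$$

### C. Problem Formulation

In round $t$, player $i$ has cost $J_{i,t}(x_i,x_{-i})$. The players share the constraint $g_t(x)=\sum_ig_{i,t}(x_i)\le\mathbf 0_m$. The pseudo-gradient is $F_t=\mathrm{col}(\nabla_1J_{1,t},\dots,\nabla_NJ_{N,t})$.

**Assumption 2.** The norm satisfies $\|u_i\|\le\|u\|$ for all $u$ and $i$. Each $F_t$ is continuous, and for $x,z\in\Omega$,

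$$\langle F_t(x)-F_t(z),x-z\rangle\ge\mu\|x-z\|^2,\qquad\|F_t(x)\|_*\le M.$$

Put $\kappa=M/\mu$. Assumption 2 implies that each cost is convex in its owner's action and that $\Omega$ has diameter at most $2\kappa$.

**Assumption 3.** The players are partitioned into at most $\chi$ fixed teams $\mathcal V_a$. When the actions outside $\mathcal V_a$ are held fixed, $(\nabla_iJ_{i,t})_{i\in\mathcal V_a}$ is the gradient of a function of $x_{\mathcal V_a}$.

Every game satisfies Assumption 3 with $\chi=N$, and potential games [14] satisfy it with $\chi=1$. Players who share a cost form a team, and so do players who do not affect each other's costs.

When the feasible set is nonempty, there is a unique feasible $x_t^*$ with $\langle F_t(x_t^*),x-x_t^*\rangle\ge0$ for all feasible $x$. It is the variational GNE [1].

**Assumption 4.** Each component of $g_t$ is convex and differentiable, with gradient of dual norm at most $M$ on $\Omega$. The feasible set is nonempty, and there is $\lambda_t^*\ge\mathbf 0_m$ with $\|\lambda_t^*\|_1\le\Lambda$, $\langle\lambda_t^*,g_t(x_t^*)\rangle=0$ and

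$$\langle F_t(x_t^*)+\nabla g_t(x_t^*)^\top\lambda_t^*,\,x-x_t^*\rangle\ge0\quad\text{for all }x\in\Omega.\tag{3}$$

A *setting* consists of the graph, the action sets, the norm, the teams and an initial profile $x_0\in\Omega$. The setting and the constants are known to all players. The sequence of games is unknown and is fixed before play begins.

In round $t$, player $i$ chooses an action $x_{i,t}\in\Omega_i$ and an estimate $\mathbf x_{i,t}\in\Omega$. As in [4], it observes only $\nabla_iJ_{i,t}(\mathbf x_{i,t})$, $g_{i,t}(x_{i,t})$ and $\nabla g_{i,t}(x_{i,t})$. It then sends a message to each neighbor. An *algorithm* is any rule for making these choices. Shared randomness, unlimited computation and unlimited messages are allowed.

The performance measures are

$$Reg_i(T)=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x^*_{-i,t})-J_{i,t}(x_t^*)\big),\qquad R_g(T)=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|_2.$$

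The variation of the environment is the sum of the individual path lengths, including the initial displacement:

$$\Phi_T^*=\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|_\Sigma,\qquad x_0^*:=x_0.$$

The players know $T$ and a positive bound $\Phi\ge\Phi_T^*$.

## III. Main Result

Fix any *reference game* on the given setting that satisfies Assumptions 2 and 3. It may be a nominal model, and it need not be related to the games actually played. If no such game exists, the problem is empty. Let $\Pi_a$ be the potential of team $a$ in the reference game, with the other players held at $x_0$. Define

$$\phi_a=\frac\chi\mu\Pi_a,\qquad\phi(x)=\sum_a\phi_a(x_{\mathcal V_a}).\tag{4}$$

---

**Algorithm 1** Decentralized Mirror Descent with a Reference-Game Mirror Map

**Initialization:** Set $x_1=\dots=x_{2d}=x_0$ and choose a stepsize $\alpha>0$.

**Iteration:** For each $t\ge1$, player $i\in\mathcal V_a$ does the following. The steps for different $t$ run concurrently.

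1. In round $t$, play $x_{i,t}$ and use the estimate $\mathbf x_{i,t}=x_t$.
2. In rounds $t,\dots,t+d-1$, flood $g_{i,t}(x_{i,t})$ to all players, and the observed gradients to any teammates.
3. Let $j$ be the first index of a largest component of $g_t(x_t)$. Set $\lambda_t=(\Lambda+1)e_j$ if that component is positive, and $\lambda_t=\mathbf 0_m$ otherwise. With $w_t=F_t(x_t)+\nabla g_t(x_t)^\top\lambda_t$, compute
$$x_{\mathcal V_a,t+2d}=\arg\min_{z\in\prod_{i'\in\mathcal V_a}\Omega_{i'}}\{\alpha\langle w_{\mathcal V_a,t},z\rangle+D_{\phi_a}(z,x_{\mathcal V_a,t})\}.$$
4. In rounds $t+d,\dots,t+2d-1$, flood $x_{i,t+2d}$ to all players.

---

Step 4 makes $x_t$ known to everyone before round $t$. With singleton teams, only actions and constraint values are transmitted. Two lemmas give the upper bound.

**Lemma 1.** The function (4) is a mirror map with constant $K=\chi\kappa$.

*Proof:* See Appendix A. ∎

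**Lemma 2.** Let $\nu_t=\|[g_t(x_t)]_+\|_\infty$. Under Assumptions 1–4, Algorithm 1 satisfies

$$\sum_{t=1}^T\big(\mu\|x_t-x_t^*\|^2+\nu_t\big)\le\frac{4d\chi\kappa\Phi_T^*}{\alpha}+\frac\alpha2(\Lambda+2)^2M^2T.$$

*Proof:* See Appendix B. ∎

**Theorem 1.** Let Assumptions 1–4 hold and $\Phi_T^*\le\Phi$. With $\alpha=\sqrt{8d\chi\kappa\Phi/T}/((\Lambda+2)M)$, Algorithm 1 satisfies, for every $i$,

$$Reg_i(T)\le2\sqrt{\Lambda+2}\,M(d\chi\kappa^3\Phi T^3)^{1/4},\qquad R_g(T)\le3(\Lambda+2)M\sqrt{md\chi\kappa\Phi T}.$$

*Proof:* The right side in Lemma 2 is at most $(\Lambda+2)M\sqrt{8d\chi\kappa\Phi T}$. By Assumption 2,

$$Reg_i(T)\le M\sum_t\|x_{i,t}-x_{i,t}^*\|\le M\Big(T\sum_t\|x_t-x_t^*\|^2\Big)^{1/2}.\tag{5}$$

Also $R_g(T)\le\sqrt m\sum_t\nu_t$. Both bounds follow. ∎

The lower bound requires a game whose curvature cannot be collected into one convex function. Its actions will be distributions on the leaves of a deep tree. A convex function that is curved along every path of the tree must have a range proportional to the depth. Along a single path, a polylogarithmic range suffices. The idea is to let the opponents' actions select the path.

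Consider the complete $W$-ary tree of depth $L$, where $W\ge2$ and $L\ge2$ is a power of two. Let $\mathcal T$ be its set of non-root nodes. The path to a leaf $y$ is $y_0,y_1,\dots,y_L=y$, where $y_0$ is the root. For a vector $z$ indexed by the leaves, $z(v)$ is the sum of its entries below node $v$.

Let $\Delta$ be the simplex on the leaves, with vertices $\mathbf 1_y$. It is regarded as a subset of its affine hull, so every direction $u$ has $u(y_0)=0$. Put

$$\|u\|_y=\max_l|u(y_l)|,\qquad\|u\|_{\mathcal T}^2=\frac1L\sum_{v\in\mathcal T}u(v)^2,$$

$$\eta=L^{-2},\qquad\ell=3\log_2L,\qquad\sigma_x(v)=x(v)+\eta.$$

Note that $\ell\ge3$, $\ell\ge1+\log_2L$ and $\ell\ge1+\ln(1+1/\eta)$.

Let $\mathcal I$ be the set of dyadic intervals $[a,b]\subseteq[0,L]$ of lengths $1,2,4,\dots,L$. The intervals of each length tile $[0,L]$, and every $[0,l]$ is tiled by at most $\ell$ members of $\mathcal I$. With $\mathrm{kl}(p,q)=p\ln(p/q)-p+q$, define

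$$\varphi_y(x)=\sum_{[a,b]\in\mathcal I}\mathrm{kl}\big(\sigma_x(y_b),\sigma_x(y_a)\big),\qquad Z(x,q)=\sum_yq(y)\varphi_y(x)-\sum_yx(y)\varphi_y(q).\tag{6}$$

Since $Z(x,q)=-Z(q,x)$, this is the cost of a symmetric zero-sum game.

**Lemma 3.** For all $x,q\in\Delta$, directions $u$ and nodes $v\in\mathcal T$,

$$Z(\cdot,q)''(x)[u]\ge\frac{q(v)\,u(v)^2}{\ell\,\sigma_x(v)},\qquad|Z(\cdot,q)'(x)[u]|\le4\ell^2\sum_yq(y)\|u\|_y.$$

*Proof:* See Appendix C. ∎

A player also needs some curvature where it has no opponents. The next function supplies it. It has a small gradient at a chosen leaf and does not disclose that leaf.

**Lemma 4.** For each leaf $y$ and $0\le j\le L$, there is a convex $C^1$ function $\psi_{y,j}$ on $\Delta$, twice differentiable along every segment except at finitely many points, with the following properties.

- (a) $\psi_{y,j}''(x)[u]\ge u(v)^2/\ell$ for every $v\in\mathcal T$ with $x(v)>\eta$.
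- (b) $|\psi_{y,j}'(x)[u]|\le16\ell\|u\|_y+2L\|u\|_{\mathcal T}$. At $x=\mathbf 1_y$ the last term can be omitted.
- (c) On $\{x:x(y_{j+1})<\eta/(4\ell)\}$, or everywhere if $j=L$, it equals a $C^1$ function $\hat\psi_{y,j}$ that is determined by $y_1,\dots,y_j$.

*Proof:* See Appendix D. ∎

For $P$ players with actions in $\Delta$, define a norm and costs by

$$\|u\|_{(P)}=\max_y\frac1P\sum_i\|u_i\|_y+\frac1P\sum_i\|u_i\|_{\mathcal T},\tag{7}$$

$$J_i^0(x)=\frac1{P^2}\sum_{i'\ne i}Z(x_i,x_{i'})+\frac1PH(x_i),\qquad H(z)=\eta\sum_{v\in\mathcal T}\mathrm{kl}(\sigma_z(v),\eta)+\frac12\|z\|_{\mathcal T}^2.\tag{8}$$

**Lemma 5.** In the norm (7), the pseudo-gradient of the costs $J_i^0$ has dual norm at most $4\ell^2$. For every $y$ and $j$, the pseudo-gradient of the costs $J_i^0(x)+P^{-2}\psi_{y,j}(x_i)$ is $1/(4\ell^2)$-strongly monotone on $\Delta^P$.

*Proof:* See Appendix E. ∎

The lower bound can now be proved.

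**Theorem 2.** Let $\mathcal G$ be connected and contain two sets $S_0,S_1$ of $P$ players each, at distance at least $\delta$, where $P$ and $\delta$ are positive integers. Let $\mu,M>0$, $T\ge1$ and $\Phi\ge\kappa/T$. Then there is a setting on $\mathcal G$ with $P$ teams that has the following property. For every algorithm, some sequence of games without coupled constraints satisfies Assumptions 2–4 and $\Phi_T^*\le\Phi$, and gives

$$\max_i\mathbb E\,Reg_i(T)\ge\frac{c_0M}{\log^4(2PT)}\min\{\kappa T,\ \Phi T,\ (\delta P\kappa^3\Phi T^3)^{1/4}\}.$$

*Proof:* A random sequence of games is first built at unit scale and then rescaled.

*Step 1: The setting.* Put

$$h=\Big\lceil\max\Big\{1,\ \frac\kappa\Phi,\ \Big(\frac{\kappa T}{\delta P\Phi}\Big)^{1/4}\Big\}\Big\rceil\le T,\tag{9}$$

and let $L$ be the power of two with $Ph<L\le2Ph$. Set

$$k=h^2,\quad B=kL,\quad Q=2PB\delta,\quad\beta=75\ell^2,\quad\gamma=\min\Big\{\frac\eta{4\ell},\frac1{56Q}\Big\},\quad W=\Big\lceil\frac{4QB}\gamma\Big\rceil.$$

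Each player $i\in S_0\cup S_1$ chooses $k$ points $x_i^1,\dots,x_i^k\in\Delta$. On each side $e\in\{0,1\}$, one player $i_e\in S_e$ also chooses a number $s_e\in[-1,1]$. All remaining players have a single action and no variables. The norm is

$$\|u\|^2=\sum_{e=0}^1\Big(\frac1k\sum_{c=1}^k\|u^c_{S_e}\|_{(P)}^2+u_{s_e}^2\Big).$$

It satisfies $\|u_i\|\le\|u\|$. A difference of two points of $\Delta$ has $\|\cdot\|_y\le1$ and $\|\cdot\|_{\mathcal T}\le\sqrt2$. Hence $\Omega$ has diameter at most $5$ in $\|\cdot\|$ and at most $9$ in $\|\cdot\|_\Sigma$.

Each team contains one player from each side, and the remaining players join any team. The profile $x_0$ is arbitrary.

*Step 2: The games.* Divide time into epochs of $B$ stages, each stage lasting $\delta$ rounds. For every epoch, draw independent uniform leaves $y^{e,c}$, for $e\in\{0,1\}$ and $c\in[k]$, and an independent uniform sign $\xi$. For every round, draw an independent $\omega_t$ uniformly from $[0,1]$. The target $x^\circ$ of the epoch has $x_i^c=\mathbf 1_{y^{e,c}}$ for $i\in S_e$, and $s_0=s_1=\xi$.

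Write a stage as $\tau=(c-1)L+j$ with $j\in[L]$. Let $v_\tau^e$ be the node $y_j^{e,c}$, regarded as a node of copy $c$ on side $e$. Thus $x_i(v_\tau^e)$ means $x_i^c(y_j^{e,c})$, and $\bar x(v_\tau^e)$ is its average over $i\in S_e$. For every copy $c'$, put $j_{c'}(\tau)=\min\{L,[\tau-(c'-1)L]_+\}$, and define

$$V_\tau(x)=\frac1{kP^2}\sum_e\sum_{i\in S_e}\sum_{c}\psi_{y^{e,c},j_c(\tau)}(x_i^c)+\frac{s_0^2+s_1^2}2+\frac{\beta h}2(s_0-s_1)^2.$$

Let $G_\tau$ be the pseudo-gradient of the costs $\frac1k\sum_cJ_i^0(x^c_{S_e})+V_\tau(x)$, $i\in S_e$. By Lemma 5 it is $\mu_1$-strongly monotone, where $\mu_1=1/(4\ell^2)$. Lemmas 4(b) and 5, the bound $L\le2Ph$ and the Cauchy–Schwarz inequality give

$$\|G_\tau(x^\circ)\|_*\le\sqrt2(4\ell^2+16\ell+1)\le15\ell^2,\qquad\|G_\tau(x)\|_*\le15\ell^2+6h+3\beta h\le4\beta h.\tag{10}$$

Define three affine functions,

$$f_\tau^e(x)=6\big(1-\bar x(v_\tau^e)\big)\quad(e=0,1),\qquad f_\tau^\circ(x)=2+\beta^{-1}\langle G_\tau(x^\circ),x^\circ-x\rangle.$$

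Their gradients have dual norm at most $6h$, and $f_\tau^\circ\le3$ on $\Omega$ by (10).

Let $a\vee b$ be the smoothed maximum that equals $\max\{a,b\}$ when $|a-b|\ge\gamma$, and equals $\frac{a+b}2+\frac{(a-b)^2+\gamma^2}{4\gamma}$ otherwise. It is convex and $C^1$, and its partial derivatives are nonnegative and sum to one. It lies between $\max\{a,b\}$ and $\max\{a,b\}+\gamma/4$. In a round $t$ of stage $\tau$, player $i\in S_e$ has cost

$$J_{i,t}=\frac1k\sum_cJ_i^0(x^c_{S_e})+V_\tau+U_t,\qquad U_t=\beta\Big[\big((f_\tau^0+\omega_t)\vee f_\tau^1\big)\vee f_\tau^\circ\Big].\tag{11}$$

The function $U_t$ is convex and $\|\nabla U_t\|_*\le6\beta h$. Thus $F_t=G_\tau+\nabla U_t$ is $\mu_1$-strongly monotone and bounded by $M_1=10\beta h$. Two teammates interact only through the common term $V_\tau+U_t$, so Assumption 3 holds. Assumption 4 holds with $g_t$ equal to a negative constant.

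At $x^\circ$ one has $f_\tau^0=f_\tau^1=0$ and $f_\tau^\circ=2$. Hence $U_t=\beta f_\tau^\circ$ near $x^\circ$, which gives $F_t(x^\circ)=0$. Therefore $x_t^*=x^\circ$ throughout the epoch.

The function $J_{i_1,t}(\cdot,x^\circ_{-i_1})-\frac{\beta h}2(s_1-\xi)^2$ is convex and has zero gradient at $x^\circ_{i_1}$. Consequently,

$$J_{i_1,t}(x_{i_1,t},x^\circ_{-i_1})-J_{i_1,t}(x^\circ)\ge\frac{\beta h}2(s_{1,t}-\xi)^2.\tag{12}$$

*Step 3: The sign stays hidden.* Fix the algorithm's random seed and all draws from earlier epochs. Suppose that player $i\in S_e$ uses the estimate $x$ in round $t$ of stage $\tau$, and put

$$\rho=f_\tau^e(x)+(-1)^e\omega_t-6.$$

Define its *simulated feedback* by making two changes in $\nabla_iJ_{i,t}(x)$. Replace every $\psi$ by $\hat\psi$. Replace $\nabla_iU_t$ by $\beta\nabla_if_\tau^e$ if $\rho>0$, and by $0$ otherwise. The simulated feedback is a function of $x$, $\omega_t$ and $v_1^e,\dots,v_\tau^e$ alone. It equals the true feedback under the following conditions:

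- (i) $x_i(v_{\tau'}^e)<\gamma$ for all $\tau<\tau'\le B$;
- (ii) $\bar x(v_\tau^{1-e})<\gamma$;
- (iii) $|\rho|>7\gamma$.

Indeed, (i) allows Lemma 4(c) to be applied to every copy. By (ii), $6-6\gamma<f_\tau^{1-e}(x)\le6$, so $f_\tau^\circ$ is inactive in (11). By (ii) and (iii), the arguments of the inner maximum differ by more than $\gamma$, and the one from side $e$ is larger exactly when $\rho>0$. The other does not depend on $x_i$.

Run the algorithm through the epoch on simulated feedback. The node $v_\tau^{1-e}$ enters the feedback only from stage $\tau$ on, and only in $S_{1-e}$. A message from there needs $\delta$ rounds to reach $S_e$. So an estimate chosen in $S_e$ in round $t$ of stage $\tau$ is a function of

$$v_1^e,\dots,v_\tau^e,\qquad v_1^{1-e},\dots,v_{\tau-1}^{1-e},\qquad(\omega_{t'})_{t'<t}.$$

Given these data and its parent, each node in (i) or (ii) is a uniformly random child. Its expected mass is therefore at most $1/W$. By Markov's inequality, (i) or (ii) fails with probability at most $B/(W\gamma)$. Since $\omega_t$ is independent of these data, (iii) fails with probability at most $14\gamma$.

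The two sides choose at most $Q$ estimates in an epoch. Hence the event $\mathcal E$ that (i)–(iii) hold for all of them has probability at least $1/2$. On $\mathcal E$ the true and simulated runs coincide, by induction on the rounds.

Both $\mathcal E$ and the simulated run are independent of $\xi$, and $\mathbb E(s-\xi)^2\ge1$ for every fixed $s$. By (12), the expected regret of player $i_1$ in every round is at least $\beta h/4=M_1/40$.

*Step 4: Scaling.* Let $r=\kappa\mu_1/M_1=\kappa/(3000\ell^4h)$. Replace $\Omega$ by $r\Omega$, and each cost $J$ by $(Mr/M_1)J(\cdot/r)$. The new games satisfy Assumption 2 with the constants $\mu$ and $M$. A full epoch has $B\delta\ge\delta Ph^3$ rounds, so (9) gives

$$\Phi_T^*\le9r\Big(1+\frac T{\delta Ph^3}\Big)\le\frac\kappa{2h}+\frac{\kappa T}{2\delta Ph^4}\le\Phi.$$

The expected regret of player $i_1$ is at least $MrT/40=M\kappa T/(120000\,\ell^4h)$. Some realization of the random sequence attains at least this value. Finally, $h$ is at most twice the maximum in (9), and $\ell\le3\log_2(2PT)$. ∎

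Define the minimax regret

$$\mathcal R=\sup_{\text{settings}}\ \inf_{\text{algorithms}}\ \sup_{\text{games}}\ \max_i\mathbb E\,Reg_i(T).$$

Here the settings have $N$ players, at most $\chi$ teams and diameter at most $d$. The games satisfy Assumptions 2–4 and $\Phi_T^*\le\Phi$.

**Corollary 1.** Let $1\le\chi\le N$, $1\le d<N$ and $\Phi\ge\kappa/T$. Put $\mathcal R_0=M\min\{\kappa T,\Phi T,(d\chi\kappa^3\Phi T^3)^{1/4}\}$. Then

$$\frac{c_1\mathcal R_0}{\log^4(2NT)}\le\mathcal R\le2\sqrt{\Lambda+2}\;\mathcal R_0.$$

*Proof:* By (5), every algorithm has regret at most $2M\kappa T$, and always playing $x_0$ gives at most $M\Phi T$. Theorem 1 gives the third upper bound.

For the lower bound, take $P=\lceil\chi/4\rceil$ and $\delta=\lceil d/4\rceil$, so that $2P+\delta-1\le N$. Arrange the players in $\delta+1$ nonempty layers, with at least $P$ players in each end layer. Join players in equal or consecutive layers. This graph has diameter $\delta\le d$, and Theorem 2 applies. ∎

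The construction also shows that Lemma 1 is sharp up to logarithms, even among maps that do not separate over teams.

**Corollary 2.** For every $\chi$, there is a setting with $2\chi$ players and $\chi$ teams that carries a game satisfying Assumptions 2 and 3, and in which every mirror map has $K\ge c_2\chi\kappa/\log^4(2\chi)$.

*Proof:* Use Steps 1 and 2 with $P=\chi$ and $h=\delta=1$, so that $\kappa=3000\ell^4$. Let $x^v$ be the profile in which all of $S_0$ plays the uniform distribution below node $v$, with all other variables fixed. Then $x^v$ is the average of $x^{v'}$ over the children $v'$ of $v$, and $\|x^{v'}-x^v\|\ge1/2$. By (1), some child has $\phi(x^{v'})\ge\phi(x^v)+1/8$. Descending $L>\chi$ levels gives $9K\ge\chi/8$. The ratio $K/\kappa$ is unchanged by rescaling. ∎

**Remark 1.** For $P=1$, Theorem 2 applies to every connected graph, with $\delta$ equal to its diameter. The rate for potential games is therefore sharp up to logarithms on each graph. On a complete graph one may take $P=\lfloor N/2\rfloor$. The factor $N^{1/4}$ for general games thus persists when all feedback is pooled after every round.

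**Remark 2.** The price of competition comes from norms that couple the players. If $\|u\|^2=\sum_i\|u_i\|^2$, one can use singleton teams and omit the factor $\chi$ in (4), which gives $K=\kappa$. For $P=1$ the norm in Theorem 2 has this form. So the rate $T^{3/4}\Phi^{1/4}$ is already unavoidable over such norms.

**Remark 3.** The hard settings have dimension at least exponential in $L$, and they depend on the parameters, including $T$ and $\Phi$. A particular geometry may allow faster rates. No common Lipschitz constant is imposed on the $F_t$, because it would restrict the geometry. Indeed, if $F_t$ is $C$-Lipschitz and $\Omega$ has interior, then its Jacobian $A$ at any interior point of differentiability satisfies $\mu\|u\|^2\le\langle Au,u\rangle\le C\|u\|^2$. The norm is then within a factor $\sqrt{C/\mu}$ of a Euclidean norm. Optimality is claimed for the regret only, and not for the constraint violation.

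## IV. An Illustrative Example

The mechanism of Lemma 3 can be seen in a familiar game. This example is not used in the proofs.

Three contestants each choose one of $n$ ordered levels. The highest level wins, and ties are broken uniformly. For a mixed strategy $x$, let $X$ be its distribution function, interpolated linearly on $[0,n]$. Take the cost to be minus the probability of winning. Against two opponents who use $x$, level $j$ then costs

$$F(x)_j=-\int_{j-1}^jX(s)^2\,ds\in[-1,0].$$

For another strategy $z$ with distribution function $Y$, put $E=X-Y$. Since $E$ vanishes at both ends, integration by parts gives

$$\langle F(x)-F(z),x-z\rangle=\frac12\int E^2\,d(X+Y)\ge\frac12\int E^2|dE|\ge\frac13\|E\|_\infty^3.\tag{13}$$

The weight $d(X+Y)$ puts the curvature where the opponents are, and the bound does not depend on $n$.

No gradient field with values in $[-1,0]^n$ satisfies the final bound in (13) when $n$ is a large power of two. Its potential would vary by at most $1$ on the simplex. Integrating the bound along a segment with $\|E\|_\infty=1$ gives a midpoint gap of at least $1/36$. Bisecting the uniform distribution $\log_2n$ times would then force $\log_2n\le36$.

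The contest gives only cubic monotonicity, and only between symmetric profiles. The costs in Lemma 5 give strong monotonicity on the whole product of the action sets, with about as many players as the tree has levels.

## V. Conclusion

The minimax dynamic regret of decentralized GNE tracking was determined up to logarithms for strongly monotone games with bounded gradients and multipliers, in the worst case over geometries and graphs. Mirror descent with a map taken from a reference game attains the nontrivial part of the rate. The number of competing teams and the network diameter enter in the same way, each multiplying the path length. It remains open whether the logarithms can be removed, whether the same lower bound holds in polynomial dimension, and what the optimal constraint violation is at this level of regret.

## Appendix

### A. Proof of Lemma 1

Let $u=x-z$. Apply Assumption 2 to profiles that agree with $x_0$ outside one team, and sum over the teams:

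$$\langle\nabla\phi(x)-\nabla\phi(z),u\rangle\ge\chi\sum_a\|u_{\mathcal V_a}\|^2\ge\Big(\sum_a\|u_{\mathcal V_a}\|\Big)^2\ge\|u\|^2.$$

Integration along the segment gives the first part of (1). For any $u$,

$$|\langle\nabla\phi(x),u\rangle|\le\frac{\chi M}\mu\sum_a\|u_{\mathcal V_a}\|\le\chi\kappa\|u\|_\Sigma.\qquad∎$$

### B. Proof of Lemma 2

By (3), convexity and complementary slackness,

$$\langle F_t(x_t^*),x_t-x_t^*\rangle\ge-\langle\lambda_t^*,g_t(x_t)\rangle\ge-\Lambda\nu_t.$$

Convexity and $g_t(x_t^*)\le\mathbf 0_m$ also give $\langle\nabla g_t(x_t)^\top\lambda_t,x_t-x_t^*\rangle\ge(\Lambda+1)\nu_t$. With strong monotonicity, it follows that

$$\langle w_t,x_t-x_t^*\rangle\ge\mu\|x_t-x_t^*\|^2+\nu_t,\qquad\|w_t\|_*\le(\Lambda+2)M.\tag{14}$$

The team updates together minimize $\alpha\langle w_t,\cdot\rangle+D_\phi(\cdot,x_t)$ over $\Omega$. The optimality condition, the three-point identity and (1) yield

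$$\alpha\langle w_t,x_t-x_t^*\rangle\le D_\phi(x_t^*,x_t)-D_\phi(x_t^*,x_{t+2d})+\frac{\alpha^2}2\|w_t\|_*^2.$$

Put $x_t^*=x_0$ for $t\le0$, so that $D_\phi(x^*_{t-2d},x_t)=0$ for $t\le2d$. Summed over $t\in[T]$, the divergence terms are at most

$$\sum_{t=1}^T\big(D_\phi(x_t^*,x_t)-D_\phi(x^*_{t-2d},x_t)\big)\le2K\sum_{t=1}^T\|x_t^*-x_{t-2d}^*\|_\Sigma\le4dK\Phi_T^*,$$

by (2). Combining this with (14) and Lemma 1 proves the claim. ∎

### C. Proof of Lemma 3

Put $r(v)=u(v)/\sigma_x(v)$, which vanishes at the root. Differentiation gives

$$\varphi_y''(x)[u]=\sum_{[a,b]\in\mathcal I}\sigma_x(y_b)\big(r(y_b)-r(y_a)\big)^2\ge0.$$

Suppose that $v=y_l$, and keep only the intervals of a tiling of $[0,l]$ with at most $\ell$ members. For these, $\sigma_x(y_b)\ge\sigma_x(v)$. By the Cauchy–Schwarz inequality, $\varphi_y''(x)[u]\ge\sigma_x(v)r(v)^2/\ell$. The leaves below $v$ have total weight $q(v)$, and the second sum in $Z$ is linear in $x$. This proves the first inequality.

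For the second, let $\theta^x_{ab}(y)=\ln(\sigma_x(y_a)/\sigma_x(y_b))\ge0$. These numbers telescope over the intervals of each length, so

$$\sum_{[a,b]\in\mathcal I}\theta^x_{ab}(y)\le(1+\log_2L)\ln(1+1/\eta)\le\ell^2.\tag{15}$$

Since

$$\varphi_y'(x)[u]=\sum_{[a,b]\in\mathcal I}\Big(\big(1-e^{-\theta^x_{ab}(y)}\big)u(y_a)-\theta^x_{ab}(y)u(y_b)\Big),$$

it follows that $|\varphi_y'(x)[u]|\le2\ell^2\|u\|_y$.

It remains to bound $\sum_yu(y)\varphi_y(q)$. Let $\zeta(v)=q(v)-\eta\ln(1+q(v)/\eta)\in[0,q(v)]$. The term of $\varphi_y(q)$ indexed by $[a,b]$ equals $\zeta(y_a)-\zeta(y_b)-q(y_b)\theta^q_{ab}(y)$. Hence

$$\varphi_y(q)=(1+\log_2L)\big(\zeta(y_0)-\zeta(y)\big)-\sum_{[a,b]\in\mathcal I}q(y_b)\theta^q_{ab}(y).$$

The number $\theta^q_{ab}(y)$ depends on $y$ only through $y_b$. Grouping the leaves by $y_b$ therefore gives

$$\sum_yu(y)q(y_b)\theta^q_{ab}(y)=\sum_yq(y)u(y_b)\theta^q_{ab}(y).$$

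Using $\sum_yu(y)=0$ and (15), one obtains

$$\Big|\sum_yu(y)\varphi_y(q)\Big|\le(\ell+\ell^2)\sum_yq(y)\|u\|_y.$$

The two constants add up to at most $4\ell^2$. ∎

### D. Proof of Lemma 4

For sequences $z=(z_0,\dots,z_L)$ with $z_0=0$, define the Euclidean norm $|z|^2=\sum_{[a,b]\in\mathcal I}(z_a-z_b)^2$. Tiling $[0,l]$ gives

$$z_l^2\le\ell|z|^2.\tag{16}$$

Let $x^{\le}$ be the sequence with entries $x(y_l)$ for $1\le l\le j$ and zeros elsewhere. Let $x^{>}$ have entries $x(y_l)$ for $l>j$ and zeros elsewhere. Use the same notation for directions. With $\eta'=\eta/(2\sqrt\ell)$, define

$$\psi_{y,j}(x)=\sum_{v\in\mathcal T\setminus\{y_1,\dots,y_L\}}[x(v)-\eta]_+^2+|x^{\le}|^2+\big[|x^{>}|-\eta'\big]_+^2.$$

Each term is convex and has the stated regularity.

(a) Let $x(v)>\eta$. If $v$ is off the path, the first term contributes at least $2u(v)^2$. If $v=y_l$ with $l\le j$, the second contributes $2|u^{\le}|^2\ge2u(v)^2/\ell$. If $l>j$, then $|x^{>}|>2\eta'$ by (16). The third term then contributes at least

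$$2\big(1-\eta'/|x^{>}|\big)|u^{>}|^2\ge u(v)^2/\ell.$$

(b) Since $\sum_{v\in\mathcal T}x(v)=L$, one has $\|x\|_{\mathcal T}\le1$. The derivative of the first term is thus at most $2L\|u\|_{\mathcal T}$ in absolute value, and it vanishes at $\mathbf 1_y$. Each sequence $z\in\{x^{\le},x^{>}\}$ has total variation at most $2$, so $\sum_{\mathcal I}|z_a-z_b|\le2\ell$. The derivative of each of the other two terms is therefore at most $8\ell\|u\|_y$ in absolute value.

(c) Take

$$\hat\psi_{y,j}(x)=\sum_{v\in\mathcal T\setminus\{y_1,\dots,y_j\}}[x(v)-\eta]_+^2+|x^{\le}|^2.$$

For $j=L$ the two functions are identical. If $j<L$ and $x(y_{j+1})<\eta/(4\ell)$, then $x(y_l)<\eta$ for all $l>j$, and $|x^{>}|\le\sqrt{2\ell}\,x(y_{j+1})<\eta'$. So the two functions agree on this set. ∎

### E. Proof of Lemma 5

From $\ln(1+t)\le\sqrt t$ and $\eta=L^{-2}$,

$$|H'(z)[u]|\le\sum_v\sqrt{\eta z(v)}\,|u(v)|+\|u\|_{\mathcal T}\le2\|u\|_{\mathcal T},\qquad H''(z)[u]=\sum_v\frac{\eta\,u(v)^2}{\sigma_z(v)}+\|u\|_{\mathcal T}^2.$$

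Let $\bar x=\frac1P\sum_ix_i$. By Lemma 3, the pseudo-gradient of the costs $J_i^0$, applied to $u$, is bounded in absolute value by

$$4\ell^2\sum_y\bar x(y)\,\frac1P\sum_i\|u_i\|_y+\frac2P\sum_i\|u_i\|_{\mathcal T}\le4\ell^2\|u\|_{(P)}.$$

Now let $F$ be the pseudo-gradient with the $\psi$ terms included. Let $\mathcal Q$ be the derivative of $t\mapsto\langle F(x+tu),u\rangle$ at $t=0$, at a point where the second derivatives of these terms exist. Since $Z$ is antisymmetric, the mixed derivatives for the pairs $(i,i')$ and $(i',i)$ cancel. Only each player's second derivative in its own action remains.

Choose any nodes $v_i\in\mathcal T$, and put $q_i=\bar x-x_i/P$. Lemmas 3 and 4(a) give

$$\mathcal Q\ge\frac1P\sum_i\Big[\Big(\frac{q_i(v_i)+\eta}{\sigma_{x_i}(v_i)}+\frac{\mathbb 1\{x_i(v_i)>\eta\}}P\Big)\frac{u_i(v_i)^2}\ell+\|u_i\|_{\mathcal T}^2\Big].$$

The inner parenthesis is at least $\sigma_{\bar x}(v_i)/(2\sigma_{x_i}(v_i))$. If $x_i(v_i)>\eta$, this follows from $1\ge x_i(v_i)/\sigma_{x_i}(v_i)$. Otherwise it follows from $\sigma_{\bar x}(v_i)\le q_i(v_i)+2\eta$.

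Take a leaf $w$ that attains the maximum in (7), and choose each $v_i$ on its path with $|u_i(v_i)|=\|u_i\|_w$. Write $\sigma_{i,l}=\sigma_{x_i}(w_l)$ and $\bar\sigma_l=\sigma_{\bar x}(w_l)$. Both sequences are nonincreasing in $l$, so for every $l$,

$$\frac{\sigma_{i,l}}{\bar\sigma_l}\le\frac{\sigma_{i,L}}{\bar\sigma_L}+\sum_{p=0}^{L-1}\frac{\sigma_{i,p}-\sigma_{i,p+1}}{\bar\sigma_p}.$$

Averaging over $i$ gives a maximal inequality of Doob type:

$$\frac1P\sum_i\frac{\sigma_{x_i}(v_i)}{\sigma_{\bar x}(v_i)}\le1+\sum_{p=0}^{L-1}\Big(1-\frac{\bar\sigma_{p+1}}{\bar\sigma_p}\Big)\le1+\ln\frac{\bar\sigma_0}{\bar\sigma_L}\le\ell.$$

By the Cauchy–Schwarz inequality,

$$\mathcal Q\ge\frac1{2\ell^2}\Big(\frac1P\sum_i\|u_i\|_w\Big)^2+\Big(\frac1P\sum_i\|u_i\|_{\mathcal T}\Big)^2\ge\frac{\|u\|_{(P)}^2}{4\ell^2}.$$

This holds at all but finitely many points of every segment in $\Delta^P$. Integration along the segment proves strong monotonicity. ∎
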